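# From asymptotic to finite-sample false discovery rate control: ascending procedures under independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Neuvial [13] described multiple testing procedures by threshold functions, which do not depend on the number $m$ of hypotheses, and gave a criterion for their asymptotic control of the False Discovery Rate (FDR). We study how far this criterion extends to finite samples, when the null $p$-values are independent, uniform, and independent of the other $p$-values.

For two nonparametric families, we prove that the largest FDR over all $m$ and all alternatives equals the largest asymptotic FDR. The first family consists of the two-stage procedures whose second level is a non decreasing function of the proportion rejected at the first stage, and is never below the first level. The second consists of the least fixed points of non decreasing level updates satisfying a single-crossing condition. Examples show that the equality can fail for a descending second stage, for three stages, and without single crossing.

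It follows that, for each first level not exceeding the target $\alpha$, there is a uniformly most powerful two-stage threshold function of this form. For first level $\alpha\le 0.1$, we show that this procedure can hardly be enlarged. If at least a third of the hypotheses are null and the other $p$-values are i.i.d. with a non increasing density, every symmetric FDR controlling procedure that keeps its rejections coincides with it outside an event of exponentially small probability.

## 1. Introduction

The FDR of a multiple testing procedure is the expectation of its False Discovery Proportion (FDP), the fraction of its rejections that are erroneous. Under independence, the procedure BH95 of Benjamini and Hochberg [1] at level $\alpha$ has FDR $\pi_0\alpha$, where $\pi_0$ is the proportion of true null hypotheses. Adaptive procedures try to recover the factor $\pi_0$. Two-stage procedures, such as Sto02 [16] and BKY06 [2], plug in an estimate of it. One-stage procedures, such as FDR08 [6], use a curved rejection boundary.

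Neuvial [13] wrote these procedures as fixed functionals of the empirical distribution function of the $p$-values. He derived central limit theorems for their FDP, and identified one-stage procedures with fixed points of two-stage procedures. In that framework, asymptotic control is checked by evaluating the functional at the population distribution function [13, Corollary 3.3].

In general this check says nothing about finite $m$: procedures Sto02 and FDR08 pass it without controlling FDR. Finite-sample proofs usually add a correction depending on $m$ [5, 7, 8, 11, 17], or deflate the level [2]. Ignatiadis, Wang and Ramdas [10] recently showed that many of the resulting procedures can be uniformly improved.

We show that the asymptotic check is exact in finite samples for two large families of procedures that reach their final level from below. We then give examples that delimit this statement, and a bound on all enlargements of the best two-stage procedure that it provides.

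**Organization of the paper.** Section 2 sets up the framework and discusses earlier work. Section 3 contains the general results, which are applied in section 4. Section 5 presents the examples and the impossibility result. Section 6 concludes, and the proofs are in section 7.

## 2. Background and notation

### 2.1. Background

**Model.** We observe $P\in[0,1]^m$. Its $m_0$ null coordinates are i.i.d. uniform and independent of the $m_1=m-m_0$ others, whose joint law is arbitrary. We call such a law a *configuration*, and write $\pi_0=m_0/m=1-\pi_1$. In the *Dirac-Uniform* (DU) configuration, the non-null $p$-values equal 0.

A procedure is a measurable map from $[0,1]^m$ to subsets of $\{1,\dots,m\}$. It *controls FDR at level $\alpha\in(0,1)$* if its FDR is at most $\alpha$ in every configuration.

**The BH95 procedure.** For a distribution function $F$ on $[0,1]$ and $\beta\in[0,1]$, let

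$$\mathcal U(F,\beta)=\sup\{u\in[0,1]:\beta F(u)\ge u\},\qquad \rho(F,\beta)=F(\mathcal U(F,\beta)).$$

Both are non decreasing in $F$ and in $\beta$, and $\mathcal U=\beta\rho$. Let $\widehat G_m$ be the empirical distribution function of $P$. Procedure BH95 at level $\beta$ rejects the $R(\beta)=m\rho(\widehat G_m,\beta)$ hypotheses with $P_i\le\mathcal U(\widehat G_m,\beta)$. Its FDP satisfies [3, 17]

$$\mathbb E[\mathsf{FDP}(\beta)]=\pi_0\beta. \tag{1}$$

For $\pi\in[0,1)$, let $D_\pi(u)=1-\pi+\pi u$. Then

$$\rho(D_\pi,\beta)=y_\pi(\beta):=\frac{1-\pi}{1-\pi\beta}.$$

For $\beta<1$, Storey's estimator [16] of $\pi_0$, evaluated at the BH95 threshold, is

$$\widehat\pi(\beta)=\frac{m-R(\beta)}{m-\beta R(\beta)}.$$

When $R(\beta)\ge1$, it is the value of $\pi$ for which $y_\pi(\beta)=R(\beta)/m$.

### 2.2. Formalism

As in [13], a *level function* $\mathcal A$ maps distribution functions to $[0,1]$ and does not depend on $m$. The associated procedure applies BH95 at level $\mathcal A(\widehat G_m)$. Its *threshold function* is $F\mapsto\mathcal U(F,\mathcal A(F))$.

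**Definition 2.1.** An *update rule* is a non decreasing map $\phi:[0,1]\to(0,1]$.

1. The *two-stage procedure* with first level $\lambda\in(0,1)$ and rule $\phi$ has level function $\mathcal A(F)=\phi(\rho(F,\lambda))$. It is *ascending* if $\phi(0)\ge\lambda$.
2. The *fixed-point procedure* with rule $\phi$ has level function
$$\mathcal A(F)=\min\{\beta\in[0,1]:\phi(\rho(F,\beta))\le\beta\}.$$

By monotonicity, the minimum exists and is the least fixed point of $\beta\mapsto\phi(\rho(F,\beta))$. For $F=\widehat G_m$ it is reached by finitely many iterations from $\beta=0$. This is the iteration of [13, Theorem 5.2], for the rejection curve whose critical value at height $y$ is $y\phi(y)$.

The next condition asks that each $D_\pi$ pass below this curve at most once, tangencies included. It is a version of the uniqueness Condition C.3 of [13].

**Condition U** (Single crossing). For every $\pi\in(0,1)$, the set
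$$S_\pi=\{\beta\in[0,1):\phi(y_\pi(\beta))\le\beta\}$$
is an interval, possibly empty.

In the model of [13], the population distribution function is $G(u)=\pi_0u+\pi_1G_1(u)$, with $G_1$ concave and $C^1$. The criterion given there bounds $\pi_0\tau^\star/G(\tau^\star)$, where $\tau^\star=\mathcal U(G,\mathcal A(G))>0$. This ratio equals $\pi_0\mathcal A(G)$.

**Definition 2.2.** The *asymptotic level* of $\mathcal A$ is $\gamma(\mathcal A)=\sup_{0<\pi<1}\pi\,\mathcal A(D_\pi)$.

**Lemma 2.3.** *For every procedure of Definition 2.1, $\gamma(\mathcal A)$ is the supremum of $\pi_0\tau^\star/G(\tau^\star)$ over the above model. The supremum of the FDR over all $m$ and all configurations is at least $\gamma(\mathcal A)$.*

### 2.3. Overview of main results

Theorem 3.5 turns the inequality of Lemma 2.3 into an equality, for ascending two-stage procedures and for fixed-point procedures under Condition U. The proof treats BH95 as a process indexed by its level, and has two ingredients.

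The first is that DU is least favorable under monotone stopping of this process (Theorem 3.2). Such statements are known for classes of step-up [3] and step-down [14] procedures, but can fail for step-up-down procedures [4]. Our proof combines the backward martingale of [17], leave-one-out arguments as in [2, 3], and a rearrangement of paths in the spirit of ballot theorems [18]. The second ingredient is that $1/(1-\widehat\pi(\beta))$ is a forward martingale under DU (Theorem 3.3).

The closest earlier procedures come from Benjamini, Krieger and Yekutieli [2]. The estimator $\widehat\pi(\lambda)$ appears in their heuristic derivation of BKY06, before being replaced by a more conservative one. Liu and Sarkar [11] used it with finite-sample corrections. Iterating BH95 upwards was also proposed in [2], with levels depending on $m$, and control for a step-down variant was proved in [8].

Theorem 5.1 is the impossibility result. Its starting point, that a procedure which exhausts its level cannot be enlarged, is standard in the study of uniform improvements (see [10, 15]). The work lies in passing from DU to alternatives under which the procedure is conservative.

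## 3. Finite-sample properties of ascending procedures

### 3.1. Stopping the BH95 procedure at a random level

For $\beta<1$, let $p^\beta$ be obtained from $p\in[0,1]^m$ by replacing with 1 every coordinate not rejected by BH95 at level $\beta$. The $\sigma$-fields $\mathcal F_\beta$ generated by $P^\beta$ increase with $\beta$.

**Definition 3.1.** A *stopping level* is a symmetric Borel map $\widehat\beta:[0,1]^m\to[0,1]$ such that, for all $p$ and all $\beta<1$,
$$\widehat\beta(p)>\beta\iff\widehat\beta(p^\beta)>\beta.$$
It is *monotone* if it is non increasing in each coordinate.

Ascending two-stage procedures and fixed-point procedures use monotone stopping levels.

**Theorem 3.2** (Least favorable configuration). *For given $m$ and $m_0$, the FDR of BH95 at a monotone stopping level is largest under DU.*

**Theorem 3.3** (A martingale in the level). *Under DU with $m_1\ge1$, let $W(\beta)=\pi_1/(1-\widehat\pi(\beta))$.*

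*(i) $(W(\beta))_{0\le\beta<1}$ is an $(\mathcal F_\beta)$-martingale with mean 1.*

*(ii) Let $\sigma$ be a stopping level with finitely many values, all in $[0,1)$. Let $\bar\beta\in[\sigma,1]$ be a function of $(\sigma,R(\sigma))$. Then*
$$\mathbb E[\mathsf{FDP}(\bar\beta)]=\mathbb E\big[W(\sigma)\,\widehat\pi(\sigma)\,\bar\beta\big]. \tag{2}$$

Thus the FDR is exactly a weighted average of its uncorrected plug-in estimate $\widehat\pi(\sigma)\bar\beta$.

**Corollary 3.4.** *Let $m_1\ge1$, let $\widehat\beta$ be a monotone stopping level, and let $\sigma$ be as in Theorem 3.3. Suppose that $\sigma\le\widehat\beta$ and $\widehat\pi(\sigma)\widehat\beta\le\gamma$ almost surely under DU, for some $\gamma>0$. Then BH95 at level $\widehat\beta$ has FDR at most $\gamma$ in every configuration with $m_1$ non-null hypotheses.*

### 3.2. From asymptotic to finite-sample control

**Theorem 3.5.** *Let $\mathcal A$ be the level function of either*

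*(i) an ascending two-stage procedure, or*

*(ii) a fixed-point procedure satisfying Condition U.*

*Then*
$$\sup_{m\ge1}\ \sup_{\text{configurations}}\mathsf{FDR}=\gamma(\mathcal A).$$

In these families, control at level $\alpha$ for every $m$ is therefore equivalent to the deterministic inequalities $\pi\mathcal A(D_\pi)\le\alpha$, $0<\pi<1$. The update rule need not be continuous, and there is no criticality condition.

## 4. Results for procedures of interest

### 4.1. The best two-stage procedure

**Definition 4.1.** Procedure $\mathsf{TS}(\lambda)$ is the two-stage procedure with first level $\lambda$ and rule
$$\phi_\lambda(y)=1\wedge\alpha\frac{1-\lambda y}{1-y},\qquad\phi_\lambda(1)=1.$$
Its second level is $1\wedge\alpha/\widehat\pi(\lambda)$.

**Theorem 4.2.** *Let $0<\lambda\le\alpha$.*

*(i) $\mathsf{TS}(\lambda)$ controls FDR at level $\alpha$ for every $m$.*

*(ii) Every two-stage procedure of Definition 2.1 with first level $\lambda$ that controls FDR at level $\alpha$ for every $m$ has $\phi\le\phi_\lambda$. Its rejections are thus always among those of $\mathsf{TS}(\lambda)$.*

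*(iii) Under DU, the FDR of $\mathsf{TS}(\lambda)$ is at least $\alpha-\alpha\pi_1\mathbb P(\widehat\pi(\lambda)<\alpha)$.*

Procedure $\mathsf{TS}(\lambda)$ keeps all rejections of BH95 at level $\alpha$, and all those of $\mathsf{BKY06}(\lambda)$, whose rule is $\alpha(1-\lambda)/(1-y)$. For the original choice $\lambda=\alpha/(1+\alpha)$, it multiplies the second level of BKY06 by $1+\alpha(m-R(\lambda))/m$. The factor obtained in [10, Example 4.14] is $1+\alpha/m$.

### 4.2. The least fixed point of procedure Sto02

Let $\mathsf{LFP}$ be the fixed-point procedure with rule
$$\phi_\infty(y)=\frac{\alpha}{1-(1-\alpha)y}.$$
Its rejection curve is that of FDR08, namely $f_\alpha(u)=u/(\alpha+(1-\alpha)u)$. The multi-stage proposal of [2] has the same form, with $\alpha/m$ added to the denominator of $\phi_\infty$.

For $\beta<1$ and $y\in[0,1]$,
$$\beta-\phi_\infty(y)\quad\text{has the sign of}\quad\beta\,\frac{1-y}{1-\beta y}-\alpha. \tag{3}$$
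The fixed points $\beta<1$ are therefore the solutions of $\beta\widehat\pi(\beta)=\alpha$. Their thresholds are the values $t<1$ for which procedure $\mathsf{Sto02}(t)$ returns the threshold $t$.

**Corollary 4.3.** *(i) $\mathsf{LFP}$ controls FDR at level $\alpha$ for every $m$. Under DU its FDR equals*
$$\alpha-\alpha\pi_1\,\mathbb P(\text{all hypotheses are rejected}).$$

*(ii) Consider the model of [13], with $m_0/m=\pi_0+o(m^{-1/2})$ for a fixed $\pi_0\in(0,1)$. Assume that $G'(0)>1/\alpha$, and that $G-f_\alpha$ has a single zero $\tau^\star$ in $(0,1)$, with $G'(\tau^\star)<f_\alpha'(\tau^\star)$. Then, for $\lambda\in(\tau^\star,1)$, the FDPs of $\mathsf{LFP}$ and of FDR08 truncated at $\lambda$ differ by $o_P(m^{-1/2})$.*

Under these conditions, the limit law of FDR08 is thus attained by a threshold function that is valid for every $m$.

## 5. Limits to further improvement

### 5.1. Enlarging the best two-stage procedure

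Theorem 4.2 compares $\mathsf{TS}(\lambda)$ with procedures of the same form. We now allow any competitor that is *symmetric*, that is, equivariant under permutations of the hypotheses. It may depend on $m$, use all the $p$-values, and be non-monotone.

**Theorem 5.1.** *Let $\alpha\le0.1$. There are $c,C>0$, depending only on $\alpha$, with the following property. Let $\mathcal M$ be a symmetric procedure for $m$ hypotheses that controls FDR at level $\alpha$ and always keeps the rejections of $\mathsf{TS}(\alpha)$. If $m_0\ge m/3$ and the non-null $p$-values are i.i.d. with a non increasing density, then*
$$\mathbb P\big(\mathcal M\text{ rejects a hypothesis that }\mathsf{TS}(\alpha)\text{ does not}\big)\le Ce^{-cm}.$$

The bound is uniform over the alternatives. It includes those for which the FDR of $\mathsf{TS}(\alpha)$ is well below $\alpha$, and for which Storey's procedure makes an additional number of discoveries proportional to $m$. That gain cannot be had while keeping every rejection of $\mathsf{TS}(\alpha)$.

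### 5.2. The assumptions of Theorem 3.5

**Proposition 5.2.** *Each of the following level functions has asymptotic level $\alpha$, but fails to control FDR at level $\alpha$.*

*(i) (Descending second stage.) That of $\mathsf{TS}(\lambda)$ with $\lambda>\alpha$. It fails for every $m$.*

*(ii) (Several crossings.) For $\alpha=0.05$, that of the fixed-point procedure with*
$$\phi=0.05\ \text{ on }[0,\tfrac{38}{42}),\qquad\phi=\tfrac12\ \text{ on }[\tfrac{38}{42},\tfrac{41}{42}),\qquad\phi=1\ \text{ on }[\tfrac{41}{42},1].$$
*Its FDR exceeds $0.0527$ under DU with $m=42$ and $m_0=4$.*

*(iii) (Three stages.) For $\alpha\le0.1$, with $\mathcal A_2$ the level function of $\mathsf{TS}(\alpha)$,*
$$\mathcal A_3(F)=\mathcal A_2(F)\vee\phi_\infty\big(\rho(F,\mathcal A_2(F))\big).$$
*It fails for all large $m$.*

Examples (ii) and (iii) use monotone stopping levels. Theorem 3.5 therefore does not extend to the whole class covered by Theorem 3.2.

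## 6. Concluding remarks

**Finite-sample corrections.** In the two families of Theorem 3.5, calibration at the population level is already exact, so no term of order $1/m$ is needed. The direction from which a threshold is reached matters. Procedures FDR08 and $\mathsf{LFP}$ have the same rejection curve, and only the second controls FDR for every $m$.

**Power comparisons.** Theorem 5.1 concerns inclusion of rejection sets. It is compatible with the asymptotic rankings of [13], and shows that such a ranking need not be realizable by a uniform improvement. We have not optimized the constants $0.1$ and $1/3$.

**Other null distributions.** The rearrangement in section 7.1 uses both independence and exact uniformity. We make no claim for dependent or super-uniform null $p$-values.

## 7. Proof of main results

### 7.1. Proof of Theorem 3.2

We use Harris' inequality [9]: two bounded, coordinatewise non increasing functions of independent random variables have non negative covariance. An event is *decreasing* if its indicator is such a function.

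Let $U_1,\dots,U_n$ be i.i.d. uniform and $0<s\le1/m$. For $0\le k\le m$, let $N_k=\#\{j:U_j\le sk\}$, and let $\mathcal G_k$ be generated by $(U_j\vee sk)_{j\le n}$. Put $M_k=N_k/k$ for $k\ge1$, and $M_0=M_1$. A *backward time* is a variable $\kappa\in\{0,\dots,m\}$ with $\{\kappa=k\}\in\mathcal G_k$ for all $k$.

**Lemma 7.1.** *Let $\kappa\le\kappa'$ be backward times and $A$ a decreasing event. Let $H\ge0$ be bounded, with $H\mathbf 1_{\kappa'=k}$ being $\mathcal G_k$-measurable for all $k$. Then*
$$\mathbb E[H(M_\kappa-M_{\kappa'})\mathbf 1_A]\ge0.$$

*Proof.* Write
$$M_\kappa-M_{\kappa'}=\sum_{k=2}^m\mathbf 1_{\kappa<k\le\kappa'}(M_{k-1}-M_k).$$
The variable $H\mathbf 1_{\kappa<k\le\kappa'}$ is $\mathcal G_k$-measurable. Given $\mathcal G_k$, the points in $[0,sk]$ are i.i.d. uniform on that interval, and $M_{k-1}-M_k$ is a centered non increasing function of them. Harris' inequality gives $\mathbb E[(M_{k-1}-M_k)\mathbf 1_A\mid\mathcal G_k]\ge0$. □

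We may assume $m_0,m_1\ge1$. Condition on the non-null $p$-values $x_1\le\dots\le x_{m_1}$, and put $x_0=0$. We index BH95 by the slope $s=\beta/m$, and let $\widehat s=\widehat\beta(P)/m$.

Let $P^0$ be $P$ with its non-null coordinates set to 0. Let $Q(s)$ and $Q^0(s)$ be the FDP at slope $s$ for $P$ and $P^0$. The function $Q^0$ is non decreasing, and $\widehat\beta(P)\le\widehat\beta(P^0)$. It therefore suffices to prove
$$\mathbb E\,Q(\widehat s)\le\mathbb E\,Q^0(\widehat s). \tag{4}$$

Almost surely, $Q$ and $Q^0$ are right-continuous step functions vanishing at 0. We write each as the sum of its jumps. When the number of rejections jumps to $k$ at slope $s$, the largest rejected $p$-value equals $sk$.

**Step 1: jumps caused by a non-null $p$-value.** These occur in the finite deterministic set $E$ of slopes $x_j/k\in(0,1/m]$. Fix $s\in E$, and define $N_k$ from the $m_0$ null $p$-values. Almost surely, the numbers of rejections just before $s$ and at $s$ are
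$$\kappa=\max\{k:N_k+\#\{j\ge1:x_j<sk\}\ge k\},$$
$$\kappa'=\max\{k:N_k+\#\{j\ge1:x_j\le sk\}\ge k\}.$$
These are backward times, with $Q(s-)=M_\kappa$ and $Q(s)=M_{\kappa'}$. (If a count is 0, then $N_1=0$, so that $M_0=0$.) The event $\{\widehat s\ge s\}$ is decreasing. By Lemma 7.1,
$$\mathbb E\big[(Q(s)-Q(s-))\mathbf 1_{\widehat s\ge s}\big]\le0.$$

**Step 2: jumps caused by a null $p$-value.** Fix a null index $i$ and all the other $p$-values. For $s<1/m$, let $K(s)$ and $L(s)$ be the numbers of rejections when $P_i$ is replaced by 1 and by 0, respectively. Let $v(s)$ and $w(s)$ be the corresponding numbers of rejected non-null hypotheses.

Hypothesis $i$ is rejected if and only if $P_i\le sL(s)$, and the rejection set is then the same as for $P_i=0$. Otherwise it is the same as for $P_i=1$. Hence $i$ causes a jump at $s$ exactly when $P_i=sL(s)$. Outside finitely many slopes, the jump has size $v/K-w/L$, with the convention $0/0=1$.

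In that case $i$ is not rejected at any smaller slope. By Definition 3.1, the indicator of $\{\widehat s\ge s\}$ is then unchanged if $P_i$ is replaced by 1. Let $A_s$ be the event that $\widehat s>s$ after this replacement.

The map $s\mapsto sL(s)$ is strictly increasing, with derivative $L(s)$ outside a finite set. We integrate over $P_i$ by this change of variables and sum over $i$. Together with Step 1, this gives
$$\mathbb E\,Q(\widehat s)\le m_0\int_0^{1/m}\mathbb E[I_s\mathbf 1_{A_s}]\,ds,\qquad I_s=\frac vKL-w.$$

Let $K^0,L^0$ be the analogous counts for $P^0$. Since $L\le L^0$, a value $P_i=sL^0(s)$ is not rejected in $P$ at slopes below $s$ either. The same computation gives
$$\mathbb E\,Q^0(\widehat s)=m_0\int_0^{1/m}\mathbb E[I^0_s\mathbf 1_{A_s}]\,ds,\qquad I_s^0=\frac{m_1}{K^0}(L^0-K^0).$$

It remains to show $\mathbb E[I_s\mathbf 1_{A_s}]\le\mathbb E[I^0_s\mathbf 1_{A_s}]$ for fixed $s\in(0,1/m)$. We drop the index $s$.

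**Step 3: decomposition into blocks.** Now define $N_k$ from the $m_0-1$ remaining null $p$-values, and let $Y_k=k-N_k$. This integer path starts at 0, has increments at most 1, and satisfies $Y_m\ge m_1+1$. Let
$$r_z=\max\{k\le m:Y_k\le z\},\qquad0\le z\le m_1+1.$$
Then $r_0<\dots<r_{m_1+1}$. Each $r_z$ is characterized by $Y_{r_z}=z$ and $Y_k>z$ for $k>r_z$.

We have $K^0=r_{m_1}$ and $L^0=r_{m_1+1}$. Moreover $K=r_v$ and $L=r_{w+1}$, and
$$v=\max\{z\le m_1:x_z\le sr_z\},\qquad w=\max\{z\le m_1:x_z\le sr_{z+1}\}. \tag{5}$$
Indeed, $K$ is the largest $k$ with $Y_k\le\#\{j\ge1:x_j\le sk\}$. So $x_z\le sr_z$ implies $K\ge r_z$. Conversely, $Y_K\le v$ gives $K\le r_v$, and then $x_v\le sK\le sr_v$. This proves the claims on $K$ and $v$. The argument for $L$ and $w$ is the same. Note that $v\le w$.

Put $X_z=r_z-r_{z-1}$ and $\theta_z=1-M_{r_z}$. Then $\theta_z=z/r_z$, with the convention above, and $\theta_zr_z=z$. Writing $X=X_{m_1+1}$,
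$$I=\theta_vX_{w+1}+r_w(\theta_v-\theta_w),\qquad I^0=\theta_{m_1}X.$$

**Step 4: moving one block.** Call $(sr_{z-1},sr_z]$ block $z$. Define a map $\Theta$ on the remaining null $p$-values as follows. Translate block $w+1$, with its points, so that it ends at $sr_{m_1+1}$. Translate blocks $w+2,\dots,m_1+1$ to the left by $sX_{w+1}$. Leave all other points in place.

Along each block, $Y$ rises by 1 and stays strictly above its initial value. By the characterization of $r_z$, the translated blocks are therefore the blocks of the new sample:
$$r_z\circ\Theta=r_z\quad(z\le w),\qquad r_z\circ\Theta=r_{z+1}-X_{w+1}\quad(w\le z\le m_1),\qquad X\circ\Theta=X_{w+1}.$$

Let $w'=\max\{z\le m_1:x_z\le s(r_z+X)\}$. By (5), $w'\circ\Theta=w$. So the original position of the moved block can be recovered, and $\Theta$ is injective.

Partition $(0,1]$ into the intervals $(s(k-1),sk]$, $1\le k\le m$, and $(sm,1]$. The map $\Theta$ translates each cell of the product partition onto a cell. Being injective, it permutes these finitely many cells, so it preserves Lebesgue measure.

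For $w<z\le m_1$ we have $s\,r_z\circ\Theta<sr_{z+1}<x_z$. Hence $v\circ\Theta=v$. The points in $[0,sr_v]$ are unchanged, and so is the vector $P^{ms}$ computed with $P_i=1$. By Definition 3.1, $\mathbf 1_A\circ\Theta=\mathbf 1_A$. Consequently
$$\mathbb E[I\mathbf 1_A]=\mathbb E[I'\mathbf 1_A],\qquad I'=\theta_vX+r_{w'}(\theta_v-\theta_{w'}).$$

**Step 5: conclusion.** We have $v\le w'\le m_1$ and
$$I^0-I'=X\,(M_{r_v}-M_{r_{m_1}})+r_{w'}\,(M_{r_v}-M_{r_{w'}}).$$
The counts $(N_l)_{l\ge k}$ determine which $r_z$ are at least $k$, and their values. They also determine $X$ on $\{r_{m_1}\ge k\}$. Thus $r_v$, $r_{w'}$ and $r_{m_1}$ are backward times, and both weights satisfy the condition of Lemma 7.1. As $A$ is decreasing, $\mathbb E[(I^0-I')\mathbf 1_A]\ge0$. This proves (4). □

### 7.2. The martingale

*Proof of Theorem 3.3.* Under DU, $\mathsf{FDP}(\beta)=1-m_1/R(\beta)$, which gives
$$\mathsf{FDP}(\beta)=1-\beta\pi_1-(1-\beta)W(\beta). \tag{6}$$
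By (1), $\mathbb EW(\beta)=1$.

Fix $\beta<\beta'<1$, and let $Z=1/(1-\widehat\pi)$. Given $\mathcal F_\beta$, on $\{R(\beta)=r\}$, the $m-r$ accepted $p$-values are all null. They are uniformly distributed on
$$\{u\in[0,1]^{m-r}:u_{(j)}>\beta(r+j)/m\text{ for all }j\}.$$
Moreover, $R(\beta')$ is a function of $r$ and these values. Therefore
$$\mathbb E[Z(\beta')-Z(\beta)\mid\mathcal F_\beta]=h(R(\beta)),$$
for a function $h$ on $\{1,\dots,m\}$ that does not depend on $m_1$.

For each $m_1\in\{1,\dots,m\}$, we have $\mathbb E\,h(R(\beta))=0$. Also $R(\beta)\ge m_1$, with equality having probability at least $(1-\beta)^{m_0}>0$. Downward induction from $m_1=m$ gives $h=0$. This proves (i).

By (i), (6), and the identity $W-\pi_1=\widehat\pi W$,
$$\mathbb E[\mathsf{FDP}(\beta')\mid\mathcal F_\beta]=1-W(\beta)+\beta'\,\widehat\pi(\beta)W(\beta),\qquad\beta\le\beta'<1.$$
This also holds for $\beta'=1$, both sides being $\pi_0$. Apply it on each of the finitely many events $\{\sigma=\beta,\bar\beta=\beta'\}\in\mathcal F_\beta$. Since $\mathbb EW(\sigma)=1$ by optional stopping, we obtain (2). □

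*Proof of Corollary 3.4.* By Theorem 3.2 we may work under DU, where the FDP is non decreasing in the level. Let $\bar\beta=1\wedge\gamma/\widehat\pi(\sigma)$, so that $\sigma\le\widehat\beta\le\bar\beta$. By (2), the FDR is at most $\gamma\,\mathbb EW(\sigma)=\gamma$. □

### 7.3. Asymptotic and finite-sample levels

*Proof of Lemma 2.3.* Since $G\le D_{\pi_0}$ and $\mathcal A$ is non decreasing, $\pi_0\mathcal A(G)\le\gamma(\mathcal A)$.

For the lower bounds, fix $0<\pi<\pi'<1$ and $c<1$ close to 1, with $c\ge\lambda$ in the two-stage case. Let $\beta_0=\lambda\wedge\phi(0)$ in that case, and $\beta_0=\phi(0)$ in the fixed-point case. Put $J=[\beta_0(1-\pi'),c]$ and $b=c\wedge\mathcal A(D_{\pi'})$.

Suppose that $F\ge D_{\pi'}$ on $J$. For $\beta\in[\beta_0,c]$ we have $\mathcal U(D_{\pi'},\beta)\in J$, so $\rho(F,\beta)\ge y_{\pi'}(\beta)$. Definition 2.1 then gives $\mathcal A(F)\ge b$, and the threshold at $F$ is positive.

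Now $D_\pi-D_{\pi'}$ is bounded away from 0 on $J$. So the preceding applies to $G(u)=\pi u+(1-\pi)(1-(1-u)^n)$ for large $n$. It also applies, with probability tending to 1, to $\widehat G_m$ under DU with $m_0/m\to\pi$. In the latter case the FDR is at least $\pi b-o(1)$, by (1) and monotonicity of the FDP.

Letting $\pi\uparrow\pi'$ and $c\uparrow1$, and taking the supremum over $\pi'$, proves both claims. □

*Proof of Theorem 3.5.* Write $\gamma=\gamma(\mathcal A)$ and $\widehat\beta=\mathcal A(\widehat G_m)$. By Lemma 2.3, we need only prove that the FDR is at most $\gamma$. We may assume $\gamma<1$.

If $m_1=0$, in both cases the procedure makes a rejection exactly when $R(\phi(0))\ge1$. Its FDR is then $\phi(0)$ by (1). As $\mathcal A\ge\phi(0)$, we have $\phi(0)\le\gamma$.

Now let $m_1\ge1$. We check the conditions of Corollary 3.4 under DU.

(i) Take $\sigma=\lambda\le\widehat\beta$, and let $\pi=\widehat\pi(\lambda)<1$. If $\pi>0$, then
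$$\widehat\beta=\phi(y_\pi(\lambda))=\mathcal A(D_\pi)\le\gamma/\pi.$$
If $\pi=0$, the required inequality is trivial.

(ii) Fix $\gamma'\in(\gamma,1)$ and let $b=\mathcal A(D_{\gamma'})\le\gamma/\gamma'<1$. The sets $S_\pi$ increase with $\pi$, so $b\in S_\pi$ for all $\pi\in[\gamma',1)$. Take $\sigma=\widehat\beta\wedge b$, which is a stopping level with finitely many values. Let $\pi=\widehat\pi(\sigma)$.

We claim that $\pi\widehat\beta\le\gamma'$. This is clear if $\pi\le\gamma'$, so assume $\pi>\gamma'$.

If $\widehat\beta>b$, then $\sigma=b$ and $\phi(R(b)/m)=\phi(y_\pi(b))\le b$, contradicting the minimality of $\widehat\beta$. Thus $\sigma=\widehat\beta\le b$, and $\phi(y_\pi(\widehat\beta))=\widehat\beta$.

Let $\pi'\in(\gamma',\pi)$. Then $y_{\pi'}(\widehat\beta)>y_\pi(\widehat\beta)$. For all $\beta<\widehat\beta$ close enough to $\widehat\beta$, continuity of $y_{\pi'}$ gives
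$$\phi(y_{\pi'}(\beta))\ge\phi(y_\pi(\widehat\beta))=\widehat\beta>\beta.$$
Such a $\beta$ is not in $S_{\pi'}$, whereas $b>\beta$ is. By Condition U, $S_{\pi'}$ lies entirely to the right of $\beta$. Hence
$$\widehat\beta\le\min S_{\pi'}=\mathcal A(D_{\pi'})\le\gamma/\pi'.$$
Letting $\pi'\uparrow\pi$ proves the claim. Corollary 3.4 bounds the FDR by $\gamma'$, and we let $\gamma'\downarrow\gamma$. □

### 7.4. Procedures of interest

*Proof of Theorem 4.2.* We have $\phi_\lambda(y_\pi(\lambda))=1\wedge\alpha/\pi$ and $\phi_\lambda(0)=\alpha\ge\lambda$. So (i) follows from Theorem 3.5.

For (ii), Lemma 2.3 gives $\phi(y_\pi(\lambda))\le1\wedge\alpha/\pi$ for all $\pi\in(0,1)$. This is $\phi\le\phi_\lambda$ on $(0,1)$. The inequality extends to 0 by monotonicity of $\phi$ and continuity of $\phi_\lambda$, and is trivial at 1.

For (iii), the FDR equals $\alpha$ if $m_1=0$. Otherwise, (2) with $\sigma=\lambda$ gives
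$$\mathsf{FDR}=\mathbb E\big[W(\lambda)(\alpha\wedge\widehat\pi(\lambda))\big]=\alpha-\pi_1\,\mathbb E\left[\frac{(\alpha-\widehat\pi(\lambda))_+}{1-\widehat\pi(\lambda)}\right].$$
The last ratio is at most $\alpha\mathbf 1_{\widehat\pi(\lambda)<\alpha}$. □

*Proof of Corollary 4.3.* (i) By (3), $S_\pi=\{\beta<1:\pi\beta\ge\alpha\}$. So Condition U holds and $\gamma(\mathcal A)=\alpha$, and Theorem 3.5 gives control.

The identity is clear for $m_1=0$. For $m_1\ge1$, let $\sigma=\widehat\beta\wedge\phi_\infty(1-1/m)<1$. If $\sigma<\widehat\beta$ then $R(\sigma)=m$, so $R(\sigma)=R(\widehat\beta)$ in all cases. On $\{R(\sigma)<m\}$, (3) gives $\sigma\widehat\pi(\sigma)=\alpha$. On $\{R(\sigma)=m\}$, we have $\widehat\pi(\sigma)=0$ and $W(\sigma)=\pi_1$. The identity follows from (2) with $\bar\beta=\sigma$.

(ii) The threshold $\widehat t$ of $\mathsf{LFP}$ satisfies $\widehat G_m(\widehat t)=f_\alpha(\widehat t)$. It is at least the BH95 threshold, which is bounded away from 0 with probability tending to 1 because $G'(0)>1/\alpha$.

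Fix $t\in(\tau^\star,1)$, and let $\beta=t/f_\alpha(t)=\phi_\infty(f_\alpha(t))$. By concavity, for $u\ge t$,
$$u-\beta G(u)\ge t\big(1-G(t)/f_\alpha(t)\big)>0.$$
So $\mathcal U(\widehat G_m,\beta)\le t$ with probability tending to 1. This implies $\widehat\beta\le\beta$ and $\widehat t\le t$. By uniqueness of the zero, $\widehat t\to\tau^\star$ in probability.

The threshold of truncated FDR08 is, with probability tending to 1, a consistent root of the same equation. For any such root $t_m$, asymptotic equicontinuity of the empirical processes gives
$$t_m-\tau^\star=\frac{(\widehat G_m-G)(\tau^\star)}{f'_\alpha(\tau^\star)-G'(\tau^\star)}+o_P(m^{-1/2}).$$
The two thresholds thus differ by $o_P(m^{-1/2})$. By equicontinuity, so do the proportions of rejections and of false rejections. The result follows since $G(\tau^\star)>0$. □

### 7.5. Proof of Theorem 5.1

Let $B$ be the set of $p\in[0,1]^m$ at which $\mathcal M$ differs from $\mathsf{TS}(\alpha)$. For $I\subset\{1,\dots,m\}$ of size $r$, let $B_I$ be the part of $B$ on which the first stage rejects exactly $I$. On $B_I$ we have $p_I\in[0,t_r]^I$, where $t_r=\alpha r/m$.

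**Step 1: the sections of $B$ have small volume.** When all hypotheses are null, $\mathsf{TS}(\alpha)$ has FDR exactly $\alpha$, and it rejects nothing on $B_\emptyset$. Hence $B_\emptyset$ is Lebesgue null.

Let $r\ge1$ and fix $p_I\in[0,t_r]^I$. Consider the configuration whose non-null $p$-values are the constants $p_I$. At every level at least $\alpha$, BH95 rejects $I$ and has the same rejection set as if $p_I=0$. By Theorem 4.2(iii), the FDR of $\mathsf{TS}(\alpha)$ is therefore at least $\alpha-\alpha\delta_r r/m$. Here $\delta_r$ is the probability that $\widehat\pi(\alpha)<\alpha$ under DU with $m_1=r$.

In this configuration, a set of $k$ rejections containing $I$ has FDP $1-r/k$. So the FDP of $\mathcal M$ is never below that of $\mathsf{TS}(\alpha)$, and exceeds it by at least $r/m^2$ on $B$. As $\mathcal M$ controls FDR, the section of $B_I$ at $p_I$ has volume at most $m\delta_r$.

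If $\widehat\pi(\alpha)<\alpha$, the number $N$ of $p$-values above $\alpha$ is at most $\alpha m$. By Markov's inequality and $\alpha\le0.1$,
$$\delta_r\le\alpha^{-2\alpha m}\,\mathbb E\,\alpha^{2N}\le\alpha^{-2\alpha m}(\alpha+\alpha^2)^{m-r}\le\alpha^{m-r}e^{0.561m}. \tag{7}$$
The last step uses $\alpha+2\alpha\log(1/\alpha)\le0.561$.

**Step 2: a bound on the likelihood.** Let $g_1$ be the non-null density and $g=\pi_0+\pi_1g_1$. Then $g$ is non increasing and $g\ge1/3$. Let $G$ be its distribution function, and let $\mathbb Q$ be the law of $m$ i.i.d. variables with density $g$.

For $u>\alpha$ we have $g(u)-1/3\le2/(3u)$, so $\alpha g(u)\in[\alpha/3,\,0.7]$. The convex function $z\log z$ is largest on this interval at its left end: it is above $-0.12$ there, and below $-0.24$ at $0.7$. Therefore
$$\int_\alpha^1g\log(\alpha g)\le-\frac{1-\alpha}3\log\frac3\alpha\le-0.3\log30<-1.02.$$

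Let $\eta=10^{-4}$. Let $\Omega$ be the event that the $p$-values are distinct and
$$\|\widehat G_m-G\|_\infty\le\eta,\qquad\sum_{i:\,p_i>\alpha}\log(\alpha g(p_i))\le-m.$$
The summands lie in $[\log(\alpha/3),0]$. By the Dvoretzky–Kiefer–Wolfowitz inequality [12] and Hoeffding's inequality,
$$\mathbb Q(\Omega^c)\le2e^{-2m\eta^2}+\exp\left\{-\frac{2m(0.02)^2}{\log^2(3/\alpha)}\right\}. \tag{8}$$

On $B_I\cap\Omega$, the $p$-values outside $I$ are the $p_{(j)}$ with $j>r$, and they include all those above $\alpha$. They satisfy $p_{(j)}>\alpha j/m$, so that
$$\alpha g(p_{(j)})\le\alpha\,\frac{G(p_{(j)})}{p_{(j)}}\le1+\frac{m\eta}j.$$
We use this bound for those not exceeding $\alpha$. As $\log(1+x)\le\sqrt x$, we have $\prod_{j\le m}(1+m\eta/j)\le e^{2m\sqrt\eta}$. Hence, on $B_I\cap\Omega$,
$$\prod_{i\notin I}g(p_i)\le\alpha^{-(m-r)}e^{-0.98m}. \tag{9}$$

**Step 3: summation.** The set $B_I\cap\Omega$ is empty unless $G(t_r)\le r/m+\eta$. Integrate first over the coordinates outside $I$, using Step 1, (7) and (9), and then over $p_I$. This gives
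$$\mathbb Q(B_I\cap\Omega)\le(r/m+\eta)^r\,m\,e^{-0.419m}.$$

Since $\binom mr(r/m)^r(1-r/m)^{m-r}\le1$ and $-x\log x\le1/e$, we have
$$\binom mr(r/m+\eta)^r\le e^{m/e+m\eta}\le e^{0.369m}.$$
Summing over $I$ yields $\mathbb Q(B\cap\Omega)\le m^2e^{-0.05m}$.

Finally, $\mathbb Q$ is obtained by making each hypothesis null independently with probability $m_0/m$. The number of nulls then equals its mode $m_0$ with probability at least $1/(m+1)$. As $B$ is invariant under permutations, $\mathbb P(B)\le(m+1)\mathbb Q(B)$. Together with (8), this proves the theorem. □

### 7.6. Proof of Proposition 5.2

(i) We have $\mathcal A(D_\pi)=1\wedge\alpha/\pi$, so the asymptotic level is $\alpha$. Let $b=\lambda\wedge\phi_\lambda(1/m)>\alpha$. If $R(b)\ge1$, then $R(\lambda)\ge1$ and the second level is at least $b$, so a rejection is made. When all hypotheses are null, the FDR is thus at least $b$, by (1).

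(ii) We have $y_{0.1}(0.05)<38/42$, so $\mathcal A(D_\pi)=0.05$ for $\pi\ge0.1$. We also have $y_{0.05}(1/2)<41/42$, so $\mathcal A(D_\pi)\le1/2$ for $\pi\ge0.05$. Hence $\gamma(\mathcal A)=0.05$.

Under DU with $m=42$ and $m_0=4$, the level is $1/2$ if $R(1/2)\le40$, and 1 otherwise. The event $R(1/2)=41$ means that three null $p$-values are at most $41/84$ and the fourth exceeds $1/2$. By (1),
$$\mathsf{FDR}=\frac1{21}+2\left(\frac{41}{84}\right)^3\left(\frac4{42}-\frac3{41}\right)>0.0527.$$

(iii) By (3), $\mathcal A_3(D_\pi)=\mathcal A_2(D_\pi)=1\wedge\alpha/\pi$, so the asymptotic level is $\alpha$.

Take $m_0=\lceil m/2\rceil$ and $G_1(u)=\sqrt u$, so that $G(u)=(u+\sqrt u)/2$. The function $\bar\pi(u)=(1-G(u))/(1-u)$ is strictly decreasing, with values in $(1/2,1)$ on $(0,1)$. The maps $\mathcal U(G,\cdot)$ and $\rho(G,\cdot)$ are positive, continuous and strictly increasing on $(0,1)$. Their empirical versions converge to them locally uniformly, in probability.

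Let $u_1=\mathcal U(G,\alpha)$. The second level converges to $\beta_2=\alpha/\bar\pi(u_1)\in(\alpha,2\alpha)$, and $u_2=\mathcal U(G,\beta_2)>u_1$. Hence $\beta_2\bar\pi(u_2)<\alpha$. By (3), the third level converges to $\phi_\infty(G(u_2))\in(\beta_2,1)$.

The third stage therefore adds rejections with probability tending to 1. The procedure is symmetric and keeps all rejections of $\mathsf{TS}(\alpha)$. By Theorem 5.1, it cannot control FDR at level $\alpha$ once $m$ is large. □

## References

[1] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* **57** 289–300.

[2] Benjamini, Y., Krieger, A. M. and Yekutieli, D. (2006). Adaptive linear step-up procedures that control the false discovery rate. *Biometrika* **93** 491–507.

[3] Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* **29** 1165–1188.

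[4] Blanchard, G., Dickhaus, T., Roquain, É. and Villers, F. (2014). On least favorable configurations for step-up-down tests. *Statist. Sinica* **24** 1–23.

[5] Blanchard, G. and Roquain, É. (2009). Adaptive false discovery rate control under independence and dependence. *J. Mach. Learn. Res.* **10** 2837–2871.

[6] Finner, H., Dickhaus, T. and Roters, M. (2009). On the false discovery rate and an asymptotically optimal rejection curve. *Ann. Statist.* **37** 596–618.

[7] Finner, H., Gontscharuk, V. and Dickhaus, T. (2012). False discovery rate control of step-up-down tests with special emphasis on the asymptotically optimal rejection curve. *Scand. J. Stat.* **39** 382–397.

[8] Gavrilov, Y., Benjamini, Y. and Sarkar, S. K. (2009). An adaptive step-down procedure with proven FDR control under independence. *Ann. Statist.* **37** 619–629.

[9] Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

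[10] Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.

[11] Liu, F. and Sarkar, S. K. (2011). A new adaptive method to control the false discovery rate. In *Recent Advances in Biostatistics*. World Scientific.

[12] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

[13] Neuvial, P. (2008). Asymptotic properties of false discovery rate controlling procedures under independence. *Electron. J. Stat.* **2** 1065–1110. arXiv:0803.2111.

[14] Roquain, É. and Villers, F. (2011). Exact calculations for false discovery proportion with application to least favorable configurations. *Ann. Statist.* **39** 584–612.

[15] Solari, A. and Goeman, J. J. (2017). Minimally adaptive BH: a tiny but uniform improvement of the procedure of Benjamini and Hochberg. *Biom. J.* **59** 776–780.

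[16] Storey, J. D. (2002). A direct approach to false discovery rates. *J. R. Stat. Soc. B* **64** 479–498.

[17] Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B* **66** 187–205.

[18] Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley.
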